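# A Short Convergence Proof for Inertial Splitting Methods Without Prior Constants

Claude

*Autonomous unpublished manuscript*

**Abstract** Cholamjiak, Hieu and Muu proved that two inertial forward-backward-forward algorithms converge weakly to a zero of the sum of a maximally monotone operator and a monotone Lipschitz continuous operator in a Hilbert space, provided that a zero exists and three constant parameters satisfy a certain inequality. We give one short proof for both algorithms. After a linear change of variable, monotonicity yields a one-step inequality. Summing it and applying the triangle inequality shows that the residuals are square summable. No Lyapunov function and no Alvarez–Attouch lemma are needed. The proof works under a strictly weaker inequality on the parameters.

**Keywords** Variational inclusion · Maximal monotonicity · Inertial method · Weak convergence

**Mathematics Subject Classification** 47H05 · 65K15

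## 1 Introduction

Tseng's forward-backward-forward method [12] solves the problem

$$\text{find } x^*\in\mathcal H \text{ such that } 0\in\mathcal Ax^*+\mathcal Bx^*, \tag{VI}$$

where $\mathcal H$ is a real Hilbert space, $\mathcal A:\mathcal H\to2^{\mathcal H}$ is maximally monotone, and $\mathcal B:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous. Boţ and Csetnek [3] combined it with the inertial technique of Alvarez and Attouch [1]. With constant inertial parameters $\alpha_1,\alpha_2\ge0$, their iteration reads

$$\begin{cases}p_n=J_{\lambda_n\mathcal A}\big(x_n-\lambda_n\mathcal Bx_n+\alpha_1(x_n-x_{n-1})\big),\\ x_{n+1}=p_n+\lambda_n(\mathcal Bx_n-\mathcal Bp_n)+\alpha_2(x_n-x_{n-1}),\end{cases}\qquad n\ge0. \tag{1.1}$$

The stepsizes in [3] depend on the Lipschitz constant of $\mathcal B$. Cholamjiak, Hieu and Muu [6] removed this dependence in two ways, by a linesearch and by an explicit update, each governed by a parameter $\mu\in(0,1)$. Their main results [6, Theorems 3.4 and 4.3] give weak convergence when (VI) has a solution and $\alpha_1,\alpha_2,\mu$ satisfy Condition B, recalled in Sect. 3.

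The proofs in [3, 6] follow the pattern of [1], as does the variant in [4], which treats $\alpha_2=0$. They derive a second-order inequality for $\|x_n-x^*\|^2$ and build a Lyapunov function with suitably chosen coefficients. They then bound that function from below by an induction and apply a lemma of [1] on second-order recursions. In [6] these steps are repeated, with variable coefficients, for the second stepsize rule. The inertial methods of [5, 9] evaluate $\mathcal B$ at the extrapolated point and are therefore different from (1.1).

In this paper we prove both theorems of [6] without these steps. Put

$$\alpha=\alpha_1+\alpha_2,\qquad \theta=\frac{\alpha}{1-\alpha},\qquad z_n=x_n+\theta(x_n-x_{n-1}), \tag{1.2}$$

where $\theta$ and $z_n$ are used only when $\alpha<1$. The sequence $\{z_n\}$ satisfies the same one-step inequality as the iterates of Tseng's method. We sum this inequality first and estimate afterwards, which leaves three linear inequalities between three numbers. All that is required of the parameters is

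$$\alpha<1\quad\text{and}\quad 2\alpha_2+2\theta(1+\mu)<1-\mu,$$

and this is strictly weaker than Condition B.

Both ingredients have precedents. The change of variable (1.2) was used for the heavy-ball method by Ghadimi, Feyzmahdavian and Johansson [7]. Morin, Banert and Giselsson [10, Sects. 3 and 4] use a corrected iterate of this kind, and an inequality like (3.3) below, for a forward-backward method with momentum. They continue with Young's inequality and a Lyapunov function. Closing a loop of estimates in truncated $\ell^2$ norms is the small-gain argument of Zames [13]; see Hu and Lessard [8] for its use in optimization. Our contribution is to combine the two for (1.1), which gives the short proof and the larger parameter range.

Section 2 contains three standard facts. Section 3 gives the convergence proof and applies it to the linesearch, and Sect. 4 applies it to the explicit stepsize rule. Section 5 compares the parameter conditions and is not needed for the proof.

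## 2 Preliminaries

An operator $\mathcal T:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in\mathcal Tx$ and $v\in\mathcal Ty$. It is *maximally monotone* if, in addition, it has no proper monotone extension. In that case the resolvent $J_{\lambda\mathcal T}=(I+\lambda\mathcal T)^{-1}$ is single-valued and defined on all of $\mathcal H$ for every $\lambda>0$.

As in [6], we use the fact that $\mathcal A+\mathcal B$ is maximally monotone when $\mathcal A$ is maximally monotone and $\mathcal B:\mathcal H\to\mathcal H$ is monotone and continuous [2, Corollaries 20.25 and 24.4]. The following lemmas are classical, and we include their proofs for completeness.

**Lemma 2.1** *If $\mathcal T$ is maximally monotone, $v_k\in\mathcal Tp_k$, $v_k\to0$ and $p_k\rightharpoonup x$, then $0\in\mathcal Tx$.*

*Proof* For every $w\in\mathcal Ty$ we have $\langle w,y-x\rangle=\lim_k\langle w-v_k,y-p_k\rangle\ge0$. Maximality gives $0\in\mathcal Tx$. □

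**Lemma 2.2** *If $a_n,b_n\ge0$, $a_{n+1}\le a_n+b_n$ and $\sum b_n<\infty$, then $\{a_n\}$ converges.*

*Proof* The sequence $a_n+\sum_{k\ge n}b_k$ is nonnegative and nonincreasing. □

**Lemma 2.3** (Opial [11]) *Let $\emptyset\ne\Omega\subset\mathcal H$. If $\|z_n-x\|$ converges for each $x\in\Omega$, and every weak sequential cluster point of $\{z_n\}$ lies in $\Omega$, then $\{z_n\}$ converges weakly to a point of $\Omega$.*

*Proof* The sequence is bounded. If $x,x'$ are weak sequential cluster points, then $\|z_n-x\|^2-\|z_n-x'\|^2$ converges, and hence so does $\langle z_n,x-x'\rangle$. Its limit equals both $\langle x,x-x'\rangle$ and $\langle x',x-x'\rangle$, so $x=x'$. □

## 3 The Inertial Splitting Method with Linesearch

The hypotheses on the operators are those of [6].

**Assumption A** The operator $\mathcal A:\mathcal H\to2^{\mathcal H}$ is maximally monotone, $\mathcal B:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous for some $L>0$, and $\Omega=(\mathcal A+\mathcal B)^{-1}(0)$ is nonempty.

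Throughout, as in [6], the points $x_{-1},x_0\in\mathcal H$ are arbitrary, $\mu\in(0,1)$, $\alpha_1\in[0,1]$ and $\alpha_2\in[0,1/\sqrt2)$.

**Algorithm 3.1** [6] Fix $\gamma>0$ and $l\in(0,1)$. Run (1.1), taking for $\lambda_n$ the largest number in $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which the corresponding point $p_n$ satisfies

$$\lambda_n\|\mathcal Bx_n-\mathcal Bp_n\|\le\mu\|x_n-p_n\|. \tag{3.1}$$

(The word printed in [6] is "smallest". No smallest such number exists, and [6, Remark 3.2] uses the largest.)

We shall need only the following property of the stepsizes.

**Property S** We have $\inf_n\lambda_n>0$, and for each $\nu>\mu$ the inequality $\lambda_n\|\mathcal Bx_n-\mathcal Bp_n\|\le\nu\|x_n-p_n\|$ holds for all large $n$.

**Remark 3.2** Every trial stepsize not exceeding $\mu/L$ satisfies (3.1). Hence the linesearch terminates, $\lambda_n\ge\min\{\gamma,\mu l/L\}$, and Algorithm 3.1 has Property S.

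The first condition below is the one imposed in [6]. The second is the one we use.

**Condition B** $\quad\dfrac{(1-\alpha-2\mu^2)(1-2\alpha_2^2)}{2(1+\mu)^2}-2(\alpha+\alpha_2^2)>0.$

**Condition C** $\quad\alpha<1\ $ and $\ 2\alpha_2+2\theta(1+\mu)<1-\mu.$

**Remark 3.3** Condition B implies Condition C. Indeed, since $0<1-2\alpha_2^2\le1$, Condition B gives

$$4\alpha(1+\mu)^2<1-\alpha-2\mu^2\le(1-\alpha)(1-\mu^2).$$

Thus $\alpha<1$ and $4\theta(1+\mu)<1-\mu$. It remains to note that $\alpha_2\le\theta$.

In the next two lemmas we suppose that Assumption A and Condition C hold, that $\{x_n\}$ and $\{p_n\}$ satisfy (1.1) with stepsizes having Property S, and that $z_n$ is given by (1.2).

**Lemma 3.4** *For all $n\ge0$ and $x^*\in\Omega$,*

$$(1-\alpha)(z_n-z_{n+1})\in\lambda_n(\mathcal A+\mathcal B)p_n, \tag{3.2}$$

$$\|z_{n+1}-x^*\|^2+\|z_n-p_n\|^2\le\|z_n-x^*\|^2+\|z_{n+1}-p_n\|^2. \tag{3.3}$$

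*Proof* Since $(1-\alpha)z_n=x_n-\alpha x_{n-1}$, the second line of (1.1) gives

$$\begin{aligned}(1-\alpha)(z_n-z_{n+1})&=x_n-x_{n+1}+\alpha(x_n-x_{n-1})\\&=\big(x_n-\lambda_n\mathcal Bx_n+\alpha_1(x_n-x_{n-1})-p_n\big)+\lambda_n\mathcal Bp_n.\end{aligned}$$

By the first line of (1.1), the term in large parentheses belongs to $\lambda_n\mathcal Ap_n$. This proves (3.2). The right side of (3.3) minus its left side equals $2\langle z_n-z_{n+1},p_n-x^*\rangle$, which is nonnegative by (3.2) and the monotonicity of $\mathcal A+\mathcal B$. □

**Lemma 3.5** *The series $\sum\|x_n-p_n\|^2$ and $\sum\|x_{n+1}-p_n\|^2$ converge.*

*Proof* By Condition C we can choose $\nu>\mu$ such that

$$q:=2\alpha_2+2\theta(1+\nu)<1-\nu.$$

After discarding finitely many iterates and renumbering, we may assume that the inequality in Property S holds with this $\nu$ for all $n\ge0$.

Fix $x^*\in\Omega$ and $N\ge0$. Write $[u_n]=\big(\sum_{n=0}^N\|u_n\|^2\big)^{1/2}$ for the norm of $(u_0,\dots,u_N)$ in $\mathcal H^{N+1}$, and put

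$$R=[x_n-p_n],\qquad E=[x_{n+1}-p_n],\qquad D=[x_{n+1}-x_n],\qquad d=\|x_0-x_{-1}\|.$$

The triangle inequality gives

$$D\le R+E. \tag{3.4}$$

Since $[x_n-x_{n-1}]\le D+d$, the second line of (1.1) gives

$$E\le\nu R+\alpha_2(D+d). \tag{3.5}$$

Summing (3.3) over $n=0,\dots,N$ and taking square roots, we get

$$[z_n-p_n]\le[z_{n+1}-p_n]+\|z_0-x^*\|.$$

By the definition of $z_n$, we have $[z_n-p_n]\ge R-\theta(D+d)$ and $[z_{n+1}-p_n]\le E+\theta D$. Therefore

$$R\le E+2\theta D+\theta d+\|z_0-x^*\|. \tag{3.6}$$

Add $2$ times (3.5) to $1+\nu$ times (3.6), and then use (3.4):

$$(1-\nu)(R+E)\le qD+c\le q(R+E)+c,$$

where $c=qd+(1+\nu)\|z_0-x^*\|$ does not depend on $N$. Hence $R+E\le c/(1-\nu-q)$ for every $N$. □

We can now prove the main result, which contains [6, Theorem 3.4].

**Theorem 3.6** *Let Assumption A hold, together with Condition B or, more generally, Condition C. If $\{x_n\}$ is generated by (1.1) with stepsizes having Property S, then $\{x_n\}$ converges weakly to a point of $\Omega$. In particular, this holds for Algorithm 3.1.*

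*Proof* By Lemma 3.5, the sequences $x_n-p_n$ and $x_{n+1}-p_n$ are square summable. Hence so are $x_{n+1}-x_n$, $z_n-x_n$, $z_n-p_n$ and $z_{n+1}-p_n$. By (3.3) and Lemma 2.2, $\|z_n-x^*\|$ therefore converges for every $x^*\in\Omega$.

Moreover, $z_n-z_{n+1}\to0$ and $\inf_n\lambda_n>0$, so (3.2) provides $v_n\in(\mathcal A+\mathcal B)p_n$ with $v_n\to0$. Since $z_n-p_n\to0$, Lemma 2.1 shows that every weak sequential cluster point of $\{z_n\}$ lies in $\Omega$. By Lemma 2.3, $\{z_n\}$ converges weakly to a point of $\Omega$. So does $\{x_n\}$, because $z_n-x_n\to0$. □

## 4 The Inertial Splitting Method Without Linesearch

For the second algorithm of [6], it suffices to check Property S.

**Algorithm 4.1** [6] Fix $\lambda_0>0$ and numbers $\kappa_n\ge0$ with $\sum\kappa_n<\infty$. Run (1.1) with

$$\lambda_{n+1}=\min\left\{\lambda_n+\kappa_n,\ \frac{\mu\|x_n-p_n\|}{\|\mathcal Bx_n-\mathcal Bp_n\|}\right\},$$

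where the quotient is read as $+\infty$ if its denominator vanishes.

The next theorem contains [6, Theorem 4.3].

**Theorem 4.2** *Let Assumption A hold, together with Condition B or, more generally, Condition C. Then the sequence $\{x_n\}$ of Algorithm 4.1 converges weakly to a point of $\Omega$.*

*Proof* The quotient is at least $\mu/L$, so $\lambda_n\ge\min\{\lambda_0,\mu/L\}$ by induction. Since $\lambda_{n+1}\le\lambda_n+\kappa_n$, Lemma 2.2 shows that $\{\lambda_n\}$ converges. Its limit is positive, so $\lambda_n/\lambda_{n+1}\to1$. Property S now follows from

$$\lambda_n\|\mathcal Bx_n-\mathcal Bp_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|x_n-p_n\|,$$

and Theorem 3.6 applies. □

When $\mathcal B=0$, constant stepsizes have Property S for every $\mu\in(0,1)$. Taking $\mu$ small in Theorem 3.6 gives the following.

**Corollary 4.3** *Let $\mathcal A$ be maximally monotone with $\mathcal A^{-1}(0)\ne\emptyset$, and let $\lambda>0$. If $\alpha<1$ and $2\alpha_2+2\theta<1$, then every sequence satisfying*

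$$x_{n+1}=J_{\lambda\mathcal A}\big(x_n+\alpha_1(x_n-x_{n-1})\big)+\alpha_2(x_n-x_{n-1}) \tag{4.1}$$

*converges weakly to a zero of $\mathcal A$.*

## 5 Illustrations

The table compares the two conditions in three cases. In the first and last rows, Condition C recovers the classical bounds of [12] and [1].

| Case | Condition B | Condition C |
|---|---|---|
| $\alpha_1=\alpha_2=0$ | $\mu<1/\sqrt2$ | $\mu<1$ |
| $\alpha_2=0,\ \mu=1/2$ | $\alpha_1<1/20$ | $\alpha_1<1/7$ |
| $\alpha_2=0,\ \mu\to0$ | $\alpha_1<1/5$ | $\alpha_1<1/3$ |

We do not claim that Condition C is optimal for a fixed $\mu>0$. However, the constant $1$ in the bound $2\alpha_2+2\theta<1$ of Corollary 4.3 cannot be increased.

**Example 5.1** Suppose that $\alpha<1$ and $2\alpha_2+2\theta>1$. Regard $\mathcal H=\mathbb C$ as a real Hilbert space, let $\lambda=1$, and let $\mathcal Ax=i(1-\alpha)t\,x$ with $t>0$. This operator is maximally monotone and vanishes at $0$. For $\zeta\neq0$, the sequence $x_n=\zeta^n$ satisfies (4.1) exactly when

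$$(\zeta-1)(\zeta-\alpha)+i(1-\alpha)t\,\big(\zeta^2-\alpha_2(\zeta-1)\big)=0.$$

At $t=0$ this equation has the simple root $1$. By the implicit function theorem, for small $t$ it has a root

$$\zeta=1-it-(1-\alpha_2-\theta)t^2+O(t^3).$$

Then $|\zeta|^2=1+(2\alpha_2+2\theta-1)t^2+O(t^3)$, so $\{x_n\}$ is unbounded for small $t>0$.

The example also shows that [6, Corollary 4.5] needs a correction. Its condition is $1+2\alpha_2^2-\alpha(5-2\alpha_2^2)>0$, which comes from Condition B at $\mu=0$ with the sign of one term $\alpha_2^2$ reversed. It admits $\alpha_1=0$, $\alpha_2=2/9$, for which $2\alpha_2+2\theta=64/63>1$. Corollary 4.3 can be used in its place. The two main theorems of [6] are not affected.
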